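\documentclass[letterpaper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Beff}{B_{\mathrm{eff}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp Growth Conditions for the Uniform-in-Time\\ Diffusion Approximation of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Gao, Li, Liu and Lu showed that a truncated expansion of the stochastic modified equation approximates stochastic gradient descent (SGD) on strongly convex losses uniformly in time. They left open whether the equation itself does so. We prove that it does in dimension one and need not in any higher dimension. For $d\ge3$ it can fail even with additive noise and linearly growing gradients: SGD is globally stable, while the diffusion tends to infinity almost surely for every step size. The cause is the correction term responsible for second order accuracy, which turns anisotropic noise into an uphill current. The examples are sharp. If the noise covariance is $O(|x|^{2a})$ and the Hessian is $O(|x|^b)$, then for $d\ge2$ a uniform-in-time second order approximation is guaranteed if and only if $2\min(a,1)+b\le2$. For nondegenerate additive noise and $d\geq 3$, it holds for all objectives if and only if the noise is isotropic. Without growth conditions the approximation lasts for a time exponential in the inverse step size, and a regression problem with an explicit critical batch size shows that this cannot be improved.
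\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is often studied by replacing it with a stochastic differential equation (SDE), whose stationary and long-time properties are then attributed to the algorithm. The standard justification \cite{LTE17,LTE19,FLL18} covers bounded time intervals only. This paper determines how far it extends to infinite time when the losses are strongly convex.

Let $f=\E_\xi f(\cdot;\xi)$ be an empirical loss on $\R^d$, where $\xi$ ranges over a finite set $\Xi$, for instance the mini-batches of a data set. SGD with constant step size $\eta>0$ is
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n-\eta\nabla f(X_n;\xi_n),
\end{equation}
with independent copies $\xi_n$ of $\xi$. Write $\Sigma(x)$ for the covariance matrix of $\nabla f(x;\xi)$. The \emph{diffusion approximation}, or stochastic modified equation, is
\begin{equation}\label{eq:sde}
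dX=-\nabla f_\eta(X)\,dt+\sqrt{\eta\Sigma(X)}\,dW,\qquad f_\eta:=f+\frac\eta4|\nabla f|^2 .
\end{equation}
Its generator is $\cL=\cL_1+\eta\cL_2$, where
\[
\cL_1=-\nabla f\cdot\nabla,\qquad \cL_2=-\frac14\nabla|\nabla f|^2\cdot\nabla+\frac12\Tr(\Sigma\nabla^2).
\]
For smooth losses the coefficients of \eqref{eq:sde} are locally Lipschitz, so there is a unique solution $X(t)$ up to an explosion time $\zeta\le\infty$. For a test function $\varphi$ we set
\[
u(x,t)=\E_x[\varphi(X(t));\,t<\zeta].
\]
The question is whether $\E_x\varphi(X_n)-u(x,n\eta)=O(\eta^2)$ uniformly in $n$.

Feng, Gao, Li, Liu and Lu \cite{FGLLL} proved this bound with $u$ replaced by the first two terms $u^1=u_0+\eta u_1$ of its formal expansion in $\eta$. For $u$ itself they described the globally strongly convex case as open, and named the unboundedness of $\Sigma$ as the difficulty.

Later work either changes the equation or adds hypotheses. Li and Wang \cite{LW} obtained the bound after cutting off $\Sigma$ outside a ball. Br\'ehier, Dambrine and En-Nebbazi \cite{BDE} treated \eqref{eq:sde} without a cutoff, for a scheme with Gaussian noise. They assume that the derivatives of $f$ of orders two to five are bounded, that the noise coefficient is Lipschitz, and that the modified objective $f_\eta$ is itself strongly convex.

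The long-time failures known to us come from several local minima \cite{FGLLL,SZ}, or from heavy tails of the diffusion, which affect unbounded test functions \cite{SP}. We assume strong convexity and use bounded test functions, so neither effect is present.

\subsection{Main Contribution: The Range of Validity of the Diffusion Approximation}

We show that the answer to the question of \cite{FGLLL} is negative, so that their $u^1$ cannot in general be replaced by $u$. We also locate the point at which the replacement fails.

\begin{enumerate}[(1)]
\item The uniform bound holds if $d=1$, or if $\Sigma$ is a constant multiple of the identity, or if
\begin{equation}\label{eq:cond}
\Tr(\Sigma\nabla^2f)\le C(1+|\nabla f|^2)
\end{equation}
(Theorem~\ref{thm:pos}). We need no cutoff, no convexity of $f_\eta$, and no global bound on higher derivatives.
\item For every $d\ge2$, the constant in \eqref{eq:cond} cannot be replaced by any function tending to infinity, however slowly (Theorem~\ref{thm:neg}). In our examples the gradients grow linearly and \eqref{eq:sde} has a global solution, but $|X(t)|\to\infty$ almost surely for every $\eta>0$. For $d\ge3$, \emph{every} nondegenerate anisotropic additive noise admits such an example. The approximation can therefore fail even when $\Sigma$ is constant.
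\item The bound always holds for $n\eta\le e^{c/\eta}$. For ridge-regularized fourth power regression it fails by time $e^{C/\eta}$ below an explicit batch size, and holds forever above it (Theorem~\ref{thm:reg}).
\end{enumerate}

The second item is the main result. Its mechanism is borrowed from statistical physics. Transport by a periodically varying temperature is due to B\"uttiker and Landauer \cite{But,Lan}. Extraction of work from a quadratic trap with anisotropic noise is the principle of the Brownian gyrator \cite{FR,MTFCG}. It is also known that additive noise can destabilize a stable vector field \cite{Sch}. What is new here is that such an engine fits inside the term $\frac\eta4|\nabla f|^2$ of a strongly convex function, with the smallest possible growth of the Hessian.

\subsection{Sketch of the Main Approach}

The positive results use $u^1$ as an approximate solution of the Kolmogorov equation of \eqref{eq:sde}. This reduces the problem to showing that the diffusion stays in a fixed ball with probability $1-O(\eta^2)$ at each time.

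Here is the heuristic behind the counterexample, for additive noise. Write $x=(r,y)\in\R\times\R^{d-1}$. We add to a quadratic function a narrow valley along the $r$-axis, in which
\[
f\approx\frac A2r^2+\frac\lambda2\,y\cdot H(kr)y .
\]
The matrix $H$ is periodic, while the stiffness $\lambda$ and the wave number $k$ are large and vary slowly. In the variable $z=\lambda y$, the correction term contributes the potential $\frac\eta4|H(kr)z|^2$. Thus $z$ equilibrates rapidly at size one, and $r$ feels an oscillating force of size $\eta k$. If the noise is anisotropic, a suitable loop $H$ gives this force a positive mean. It overcomes the restoring force $-Ar$ once $k\gg r$.

The oscillation changes $\partial_r^2f$ by only $\lambda|y|^2k^2\approx k^2/\lambda$. So $f$ stays convex if $k\ll\sqrt\lambda$. Both requirements can be met when $\lambda\gg r^2$, which is exactly when \eqref{eq:cond} fails.

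The proof uses no averaging theorem. We write down an explicit supermartingale in the valley, in the manner of the perturbed test function method \cite{Kus}.

\subsection{Outline}

Section~\ref{sec:main} contains the general theorems and the main steps of their proofs. Section~\ref{sec:ex} treats the regression example, and Section~\ref{sec:con} concludes. The appendices prove the lemmas and carry out the computations for the example.

\section{Main Results}\label{sec:main}

\begin{assumption}\label{ass}
The set $\Xi$ is finite, each of its elements has positive probability, and each $f(\cdot;\xi)\in C^\infty(\R^d)$ is $\gamma$-strongly convex for some $\gamma>0$. We normalize so that $\min f=f(0)=0$.
\end{assumption}

Under this assumption $x\cdot\nabla f\ge\gamma|x|^2$ and $|\nabla f|^2\ge2\gamma f\ge\gamma^2|x|^2$. We write $\jb x=(1+|x|^2)^{1/2}$, $\BB_R=\{|x|\le R\}$ and $T_R=\inf\{t:|X(t)|\ge R\}$.

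We call the diffusion approximation \emph{uniformly valid} if for every $R>0$ and every bounded $\varphi\in C^\infty(\R^d)$ there are $C,\eta_0>0$ such that
\begin{equation}\label{eq:valid}
\sup_{x\in\BB_R}|\E_x\varphi(X_n)-u(x,n\eta)|\le C\eta^2
\end{equation}
for all $\eta\le\eta_0$ and all $n\ge0$. Section~\ref{sec:pos} gives sufficient conditions, and Section~\ref{sec:neg} shows that they are sharp.

\subsection{Sufficient Conditions for Uniform Validity}\label{sec:pos}

In this subsection Assumption~\ref{ass} is in force. Constants, and the meaning of ``small $\eta$'', may depend on the losses, on $\varphi$ and on the radii involved, but not on time. The four lemmas are proved in Appendix~\ref{app:lem}.

Following \cite{FGLLL}, define $u^1=u_0+\eta u_1$ by
\[
\partial_tu_0=\cL_1u_0,\quad u_0(\cdot,0)=\varphi,\qquad
\partial_tu_1=\cL_1u_1+\cL_2u_0,\quad u_1(\cdot,0)=0.
\]
Then
\begin{equation}\label{eq:res}
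(\cL-\partial_t)u^1=\eta^2\cL_2u_1 .
\end{equation}
The first lemma is the form of \cite[Theorems 1 and 2]{FGLLL} that we need.

\begin{lemma}\label{lem:series}
There is a constant $\varphi_1$ such that, for all $R>0$ and $j\ge0$,
\begin{equation}\label{eq:decay}
\|u_0(\cdot,t)-\varphi(0)\|_{C^j(\BB_R)}+\|u_1(\cdot,t)-\varphi_1\|_{C^j(\BB_R)}\le C_je^{-\gamma t/2}.
\end{equation}
For small $\eta$, $|\E_x\varphi(X_n)-u^1(x,n\eta)|\le C\eta^2$ for all $x\in\BB_R$ and $n\ge0$.
\end{lemma}

Let $e_{R'}(x,t)=1-\PP_x(t<\zeta,\ X(t)\in\BB_{R'})$.

\begin{lemma}\label{lem:red}
Let $\varphi$ be smooth and bounded, and let $R\le R'$. For small $\eta$, all $x\in\BB_R$ and all $n\geq 0$,
\[
|\E_x\varphi(X_n)-u(x,n\eta)|\le C\Big(\eta^2+\sup_{t\le n\eta}e_{R'}(x,t)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:exit}
For each $R$ there is $\delta>0$ such that $\PP_x(T_{R+1}\le t)\le(1+Ct)e^{-\delta/\eta}$ for all $x\in\BB_R$, $t\geq0$ and $\eta\le1$.
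\end{lemma}

\begin{lemma}\label{lem:lyap}
Let $\Lambda\ge0$ be continuous on $\R^d$, with $\Lambda(x)\to\infty$ as $|x|\to\infty$. Suppose that outside a fixed ball $\Lambda$ is $C^2$ and $\cL\Lambda\le-c\Lambda$, for some $c>0$ and all small $\eta$. Then the diffusion approximation is uniformly valid.
\end{lemma}

\begin{theorem}\label{thm:pos}
Let Assumption~\ref{ass} hold. For each $R$ there is $c>0$ such that \eqref{eq:valid} holds for small $\eta$ and $n\eta\le e^{c/\eta}$. Moreover, the diffusion approximation is uniformly valid in each of the following cases:
\begin{enumerate}[(i)]
\item condition \eqref{eq:cond} holds on $\R^d$;
\item $d=1$;
\item $\Sigma\equiv\sigma^2I$ for a constant $\sigma>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:red} and~\ref{lem:exit}, with $c=\delta/2$. For (i), we compute
\begin{equation}\label{eq:Lf}
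\cL f=-|\nabla f|^2-\frac\eta2\nabla f\cdot\nabla^2f\,\nabla f+\frac\eta2\Tr(\Sigma\nabla^2f).
\end{equation}
For small $\eta$ and $|x|\ge1/\gamma$ this is at most $-\frac12|\nabla f|^2\le-\gamma f$, so Lemma~\ref{lem:lyap} applies. For (ii), it applies to $\Lambda=|x|$, since $\cL|x|=-|f'|(1+\frac\eta2f'')\le-\gamma|x|$ for $x\ne0$.

In case (iii), $\cL$ is a multiple of the weighted Laplacian of the finite measure $\mathfrak m(dy)=e^{-2f_\eta(y)/(\eta\sigma^2)}dy$. A complete weighted manifold of finite volume is stochastically complete \cite[Theorem 11.8]{Gri}. Hence $\zeta=\infty$, and $\mathfrak m$ is invariant by symmetry. Let $R'\ge R+1$ and $\eta\le 1$. The constants below do not depend on $R'$. The density of $\mathfrak m$ is at least $e^{-C_1/\eta}$ on $\BB_{R+1}$, and $f_\eta\ge\gamma|y|^2/2$. Therefore
\[
\int_{\BB_{R+1}}e_{R'}(y,t)\,dy\le e^{C_1/\eta}\,\mathfrak m(|y|>R')\le C\exp\Big(\frac{C_1}\eta-\frac{\gamma R'^2}{2\eta\sigma^2}\Big).
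\]
The drift is bounded on $\BB_{R+1}$. So the Girsanov density of $X$ with respect to $x+\sigma\sqrt\eta\,W$, both stopped at time $1$ or on leaving that ball, has $L^2$ norm at most $e^{C_2/\eta}$. The Markov property and the Cauchy--Schwarz inequality give
\[
e_{R'}(x,t+1)\le\PP_x(T_{R+1}\le1)+e^{C_2/\eta}\Big((2\pi\eta\sigma^2)^{-d/2}\int_{\BB_{R+1}}e_{R'}(y,t)\,dy\Big)^{1/2}.
\]
For large fixed $R'$ the right side is exponentially small in $1/\eta$, uniformly in $t\geq0$ and $x\in\BB_R$. Lemma~\ref{lem:exit} covers times below $1$, and Lemma~\ref{lem:red} completes the proof.
\end{proof}

\begin{remark}
Convexity of the individual losses is used in Theorem~\ref{thm:pos} only to keep SGD in a ball. The theorem therefore remains true if $f$ alone is strongly convex and the losses satisfy the confinement condition of \cite{LW}.
\end{remark}

\subsection{Strongly Convex Losses with a Transient Diffusion Approximation}\label{sec:neg}

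\begin{theorem}\label{thm:neg}
Let $d\ge2$ and $a\in[0,1)$, and let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Let $\xi$ be a centered random vector in $\R^d$ with finitely many values and positive definite covariance $\Sigma_0$. There are losses $f(\cdot;\xi)$, independent of $\eta$, that satisfy Assumption~\ref{ass} and have the following properties.
\begin{enumerate}[(i)]
\item For all $x$ and $\xi$,
\[
|\nabla f(x;\xi)|\le C\jb x,\qquad \|\nabla^2f(x;\xi)\|\le C\jb x^{2-2a}\omega(|x|),\qquad C^{-1}\jb x^{2a}I\le\Sigma(x)\le C\jb x^{2a}I .
\]
\item For every $\eta>0$ and every starting point, almost surely $\zeta=\infty$ and $|X(t)|\to\infty$.
\item If $d\ge3$, $a=0$ and $\Sigma_0$ is not a multiple of $I$, then $f(x;\xi)=f(x)+\xi\cdot x$, so that $\Sigma\equiv\Sigma_0$.
\end{enumerate}
Consequently, for every $x$, every $\varphi\in C_c^\infty(\R^d)$ with $\varphi(0)=1$, and all small $\eta$,
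\begin{equation}\label{eq:fail}
\liminf_{n\to\infty}|\E_x\varphi(X_n)-u(x,n\eta)|\ge1-C\eta .
\end{equation}
\end{theorem}

By (i), these losses satisfy \eqref{eq:cond} up to the factor $\omega(|x|)$.

We now describe the construction. Replacing $\omega$ by a smaller function, we assume $\omega(r)\le\log(e+r)$. Choose orthonormal coordinates $x=(r,y)\in\R\times\R^{d-1}$ in which $\Sigma_0$ is diagonal, and write $\xi=(\xi_1,\xi_\perp)$. Let $D_0$ be the covariance of $\xi_\perp$, and let $\sigma_1=(1+a)^2\E\xi_1^2$. In case (iii), order the coordinates so that $(D_0)_{11}>(D_0)_{22}$.

Fix two smooth cutoffs with values in $[0,1]$. The function $\alpha$ on $\R$ vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The function $\beta$ on $\R^{d-1}$ equals $1$ for $|z|\le1$ and vanishes for $|z|\ge2$.

\paragraph{One period of the valley.}
Given a scalar function $p(z,\theta)$ and an $\R^{d-1}$-valued function $\nu(z,\theta)$ on $\R^{d-1}\times\R$, put
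\begin{gather*}
P=\tfrac12|z|^2+p,\qquad V=\tfrac14|\nabla_zP|^2,\qquad J=I+\nabla_z\nu,\qquad D=JD_0J^T,\\
\cA=-\nabla_zV\cdot\nabla_z+\tfrac12\Tr(D\nabla_z^2),
\end{gather*}
where $(\nabla_z\nu)_{ij}=\partial_i\nu_j$. The operator $\cA$ will generate the fast transverse motion. The next lemma is a pointwise form of the statement that the net current along the valley points outward.

\begin{lemma}\label{lem:cell}
There are smooth functions $p(z,\theta)$, $\nu(z,\theta)$, $\psi(\theta)$ and $\chi(z,\theta)$, all $2\pi$-periodic in $\theta$, such that $p$ and $\nu$ vanish for large $|z|$, $\chi$ is a polynomial of degree four in $z$, and
\begin{gather}
\|\nabla_z^2(p+\xi_\perp\cdot\nu)\|\le\tfrac14\ \text{ for all }\xi,\qquad\|\nabla_z\nu\|\le\tfrac14,\label{eq:small}\\
\cA|z|^{2j}\le-\tfrac15|z|^{2j}+C_j\qquad(j=1,2,\dots),\label{eq:diss}\\
-(1+\psi')\,\partial_\theta V+\tfrac12\sigma_1\psi''+\cA\chi\ge c_1\jb z^4\label{eq:cell}
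\end{gather}
everywhere, for some $c_1>0$. In case (iii) one can take $\nu=0$.
\end{lemma}

\paragraph{The scales.}
Call a positive smooth function $\phi$ on $[1,\infty)$ \emph{regular} if $r|\phi'|+r^2|\phi''|\le C\phi$. Products and real powers of regular functions are regular. Choose $r_j\ge1$ with $r_{j+1}>2r_j$ and $\omega(r_j)\ge(1+j)^3$, and set $m(r)=1+\sum_{j\ge1}\alpha(r/r_j)$. Then $m$ is regular, $m\to\infty$ and $1\le m^3\le\omega$. Define the regular functions
\[
s=r^a,\qquad\mu=r^{1-a},\qquad\lambda=m^3\mu^2,\qquad k=\frac{m\mu^2}r,\qquad w=\frac s\lambda,\qquad\ell=\frac r\lambda=\mu w .
\]
Here $s$ is the noise amplitude, $\lambda$ the stiffness, $k$ the wave number and $w$ the size of the transverse fluctuations. They satisfy
\begin{equation}\label{eq:scales}
s^2k=mr,\qquad swk^2=\frac1m,\qquad kr=m\mu^2=\frac\lambda{m^2},\qquad kw=\frac1{m^2\mu},\qquad sk=m\mu\le\sqrt\lambda,\qquad\frac wr\le\frac1{\mu^3}.
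\end{equation}
The first identity makes the outward force dominate, and the second preserves convexity. From now on
\[
z=\frac y{w(r)},\qquad\theta=\int_1^rk .
\]

\paragraph{The losses.}
With large constants $r_0$ and $A$, define
\begin{equation}\label{eq:loss}
f(x;\xi)=\frac A2|x|^2+\jb x^a\,\xi\cdot x+g(x)+h(x;\xi).
\end{equation}
Here $g=h=0$ for $r\le2$, and otherwise
\[
g=r\,\alpha(r-1)\,\beta(y/r)\sqrt{\ell^2+|y|^2},\qquad
h=\alpha(r/r_0)\,sw\,\big[p(z,\theta)+\xi_\perp\cdot\nu(z,\theta)\big].
\]
The term $g$ creates the valley, and $h$ modulates its floor. Since $f=\frac A2|x|^2$ near the origin, $f(0)=0$ and $\nabla f(0)=0$.

The \emph{tube} is the set $\{r\ge3,\ |z|^2\le\mu\}$. The symbol $o(\cdot)$ refers to $r\to\infty$, uniformly in the tube, with $\eta>0$ and the losses fixed.

\begin{lemma}\label{lem:est}
If $r_0$ and then $A$ are chosen large, the losses \eqref{eq:loss} satisfy Assumption~\ref{ass} and Theorem~\ref{thm:neg}(i). For each $\eta>0$ we have, in the tube,
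\begin{equation}\label{eq:coef}
\partial_rf_\eta=\eta s^2k\big(\partial_\theta V+o(\jb z)\big),\quad
\nabla_yf_\eta=\eta\lambda s\big(\nabla_zV+o(\jb z)\big),\quad
\Sigma=s^2\big(\diag(\sigma_1,D)+o(1)\big).
\end{equation}
\end{lemma}

Lemmas~\ref{lem:cell} and~\ref{lem:est} are proved in Appendix~\ref{app:con}.

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Part (i) is contained in Lemma~\ref{lem:est}. Part (iii) holds because $\nu=0$ in that case. The bound \eqref{eq:fail} follows from Lemma~\ref{lem:series} and (ii), which gives $u(x,t)\to0$. It remains to prove (ii). Fix $\eta>0$.

\emph{Step 1: no explosion.} By \eqref{eq:Lf} and (i), $\cL f\le C\jb x^2\log(e+|x|)$. So $\Lambda=\log(e+f)$ satisfies $\cL\Lambda\le\cL f/(e+f)\le C\Lambda$. Since $\Lambda\to\infty$ at infinity, Khasminskii's criterion gives $\zeta=\infty$.

\emph{Step 2: the generator in the tube.} Let $\phi(r)$ be regular. Let $\Pi(z,\theta)$ be a polynomial of degree $N$ in $z$ with smooth periodic coefficients. Then
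\begin{equation}\label{eq:chain}
\partial_r(\phi\Pi)=\phi k\,\partial_\theta\Pi+\phi'\Pi-\phi\frac{w'}w\,z\cdot\nabla_z\Pi,\qquad\nabla_y(\phi\Pi)=\frac\phi w\nabla_z\Pi .
\end{equation}
As $1/r\le k$, it follows that $|\partial_r^i\nabla_y^{i'}(\phi\Pi)|\le C\phi k^iw^{-i'}\jb z^N$ for $i+i'\le2$.

By \eqref{eq:coef} and $s/w=\lambda$, the terms of $\cL(\phi\Pi)$ that contain only $y$-derivatives sum to $\eta\lambda^2\phi(\cA\Pi+o(\jb z^N))$. The function $\partial_\theta V$ is bounded, because $p$ vanishes for large $|z|$. Hence the other terms are bounded by
\[
C\eta\lambda^2\phi\,\jb z^N\big(k^2w^2\jb z+kw\big).
\]
The last factor is $o(1)$, since $kw\le1/\mu$ and $|z|^2\le\mu$. Thus
\begin{equation}\label{eq:fast}
\cL(\phi\Pi)=\eta\lambda^2\phi\,\big(\cA\Pi+o(\jb z^N)\big).
\end{equation}

Next consider $\Gamma_0(r)=r^{-1}-\psi(\theta)/(kr^2)$. Since $kr\to\infty$,
\[
\Gamma_0'=-r^{-2}\big(1+\psi'+o(1)\big),\qquad\Gamma_0''=-kr^{-2}\big(\psi''+o(1)\big).
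\]
By \eqref{eq:coef},
\begin{equation}\label{eq:slow}
\cL\Gamma_0=-\frac{\eta s^2k}{r^2}\Big(-(1+\psi')\partial_\theta V+\tfrac12\sigma_1\psi''+o(\jb z)\Big).
\end{equation}

\emph{Step 3: a barrier.} Fix an integer $j$ with $(j-4)(1-a)\ge2$, and let
\[
\Gamma=\Gamma_0-\frac{kw^2}{r^2}\,\chi(z,\theta)+\frac{|z|^{2j}}{\mu^j}.
\]
Apply \eqref{eq:fast} to the last two terms. We have $\lambda^2kw^2=s^2k=mr$. So \eqref{eq:slow}, \eqref{eq:cell} and \eqref{eq:diss} give, for large $r$ in the tube,
\[
\cL\Gamma\le-\frac{\eta m}r\,\big(c_1-o(1)\big)\jb z^4+\eta\lambda^2\mu^{-j}(C_j+1).
\]
Here $\lambda^2\mu^{-j}=m^6\mu^{4-j}\le r^{-2}\log^2(e+r)$, so the right side is negative for large $r$. Also $|\psi|/(kr)=o(1)$, and by \eqref{eq:scales}, $kw^2|\chi|/r\le C\mu^{-4}\jb z^4=o(1)$. Hence there is $r_*\ge3$ such that, on the closure of $\Omega=\{r>r_*,\ |z|^2<\mu\}$,
\begin{equation}\label{eq:barrier}
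\cL\Gamma\le0,\qquad\frac1{2r}\le\Gamma-\frac{|z|^{2j}}{\mu^j}\le\frac2r .
\end{equation}

\emph{Step 4: transience.} By \eqref{eq:barrier}, the process $\Gamma(X(t))$ stopped on leaving $\Omega$ is a nonnegative supermartingale, and $\Gamma\ge1/(2r_*)$ on $\partial\Omega$. Therefore
\[
\PP_{(r,0)}(X\text{ ever leaves }\Omega)\le\frac{4r_*}r\qquad(r>r_*).
\]
In particular, from $(8r_*,0)$ the process avoids the unit ball forever with probability at least $1/2$.

A nonexplosive diffusion on $\R^d$ with smooth coefficients and positive definite diffusion matrix obeys a dichotomy \cite{Bha}, \cite[Chapter 2]{Pin}. Either it hits every open ball almost surely from every starting point, or $|X(t)|\to\infty$ almost surely from every starting point. We have excluded the first alternative.
\end{proof}

Together the two theorems give the following classifications.

\begin{corollary}\label{cor:phase}
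Let $d\ge2$ and $a,b\ge0$. Consider all losses that satisfy Assumption~\ref{ass}, $\|\Sigma\|=O(\jb x^{2a})$ and $\|\nabla^2f\|=O(\jb x^b)$. The diffusion approximation is uniformly valid for all of them if and only if
\[
2\min(a,1)+b\le2 .
\]
Otherwise the class contains a problem satisfying \eqref{eq:fail}.
\end{corollary}

\begin{proof}
If $2a+b\le2$, then \eqref{eq:cond} holds because $|\nabla f|\ge\gamma|x|$. If $b=0$, the matrices $\nabla^2f(\cdot;\xi)$ are bounded, since they are finitely many, positive, and have a bounded mean. Then $\|\Sigma\|=O(\jb x^2)$, and \eqref{eq:cond} holds again. Conversely, if $2\min(a,1)+b>2$, choose $a'\in[0,1)$ with $a'\le a$ and $2-2a'<b$. Apply Theorem~\ref{thm:neg} with exponent $a'$ and $\omega(r)=\log(e+r)$.
\end{proof}

\begin{corollary}\label{cor:iso}
Let $d\ge3$, and let $\xi$ be as in Theorem~\ref{thm:neg}. The diffusion approximation for the losses $f(x)+\xi\cdot x$ is uniformly valid for every smooth strongly convex $f$ if and only if $\Sigma_0$ is a multiple of the identity.
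\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:pos}(iii) and Theorem~\ref{thm:neg}(iii).
\end{proof}

\begin{remark}
The failure in Theorem~\ref{thm:neg} reflects no instability of the algorithm. Since the gradients grow linearly, $|X_{n+1}|^2\le(1-\gamma\eta/2)|X_n|^2+C\eta$ for all $\eta$ below a threshold that does not depend on $X_0$. Nor does $f_\eta$ have spurious critical points. It is coercive and satisfies $|\nabla f_\eta|^2\ge|\nabla f|^2\ge(\frac1{2\gamma}+\frac\eta4)^{-1}f_\eta$.
\end{remark}

\begin{remark}
On the same examples, the less accurate equation $dY=-\nabla f(Y)\,dt+\sqrt{\eta\Sigma(Y)}\,dW$ has weak error $O(\eta)$ uniformly in time. Indeed, $|x|^2$ satisfies the hypothesis of Lemma~\ref{lem:lyap} for its generator, and the proof of Lemma~\ref{lem:red} applies with $u_0$ in place of $u^1$ and a residual of order $\eta$. Adding the second order correction thus raises the uniform error from $O(\eta)$ to order one.
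\end{remark}

\section{An Example from Regression}\label{sec:ex}

When the gradients grow faster than linearly, the approximation can fail for a standard polynomial loss. The example below also shows that the exponential horizon in Theorem~\ref{thm:pos} is optimal.

Let $d\ge2$, and let $\mathcal D$ be a spherical $8$-design in $\R^d$. This is a finite set of unit vectors over which every polynomial of degree at most $8$ has the same mean as over the sphere. Such sets exist for every $d$ \cite{SeZ}. Take as data the $N_s=2|\mathcal D|$ pairs $(z,y)\in\mathcal D\times\{-1,1\}$, with loss
\begin{equation}\label{eq:l4}
\frac14(z\cdot x-y)^4+\frac\gamma2|x|^2 .
\end{equation}
As in \cite{FGLLL}, let $f(\cdot;\xi)$ be the average over a batch of $B<N_s$ data points drawn uniformly without replacement. Assumption~\ref{ass} holds after subtracting a constant. Put
\[
\Beff=\frac{B(N_s-1)}{N_s-B},\qquad B_*=\frac13+\frac{5d(d+2)(d-8)}{9(d+4)(d+6)} .
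\]

\begin{theorem}\label{thm:reg}
For the losses \eqref{eq:l4}:
\begin{enumerate}[(i)]
\item If $\Beff>B_*$, the diffusion approximation is uniformly valid.
\item If $\Beff<B_*$, there is $C_0$ such that $\sup_x\E_x\zeta\le e^{C_0/\eta}$ for small $\eta$. Hence, for every $x$, every $\varphi\in C_c^\infty(\R^d)$ with $\varphi(0)=1$, and small $\eta$,
\[
|\E_x\varphi(X_n)-u(x,n\eta)|\ge1-C\eta\qquad\text{whenever }n\eta\ge e^{2C_0/\eta}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:reg}. For single-sample SGD, case (ii) occurs exactly when $d\ge11$. In high dimension $B_*\sim5d/9$. The threshold does not depend on $\eta$, because at infinity the noise competes with the correction term, and both carry one factor of $\eta$.

\section{Conclusion}\label{sec:con}

Strong convexity alone keeps the diffusion approximation accurate for an exponentially long time, and in general no longer. Some localization, such as the truncated series of \cite{FGLLL} or the cutoff of \cite{LW}, is therefore needed for a theorem that holds for all time and all strongly convex losses. Corollaries~\ref{cor:phase} and~\ref{cor:iso} identify the growth rates and the additive noises for which it can be omitted.

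We have not decided two cases: constant anisotropic noise in the plane when \eqref{eq:cond} fails, and the borderline $\Beff=B_*$ in Theorem~\ref{thm:reg}.

\appendix

\section{Proofs of the Lemmas in Section~\ref{sec:pos}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:series}]
The result is due to \cite{FGLLL}. We include a short proof in the present setting. Let $\Phi_t$ be the flow of $-\nabla f$, so that $|\Phi_t(x)|\le e^{-\gamma t}|x|$. Each spatial derivative $Y$ of $\Phi_t$ solves $\dot Y=-\nabla^2f(\Phi_t)Y+Z$. Here $Z$ is a sum of products of at least two lower order derivatives, with coefficients bounded on $\BB_R$. By induction, $\|\Phi_t\|_{C^j(\BB_R)}\le Ce^{-\gamma t}$. Now
\[
u_0=\varphi\circ\Phi_t,\qquad u_1(x,t)=\int_0^t(\cL_2u_0)(\Phi_{t'}(x),t-t')\,dt' .
\]
So $u_0-\varphi(0)$ and $\cL_2u_0$ are $O(e^{-\gamma t})$ in every $C^j(\BB_R)$. In the same norms, the integrand differs from $(\cL_2u_0)(0,t-t')$ by $O(e^{-\gamma t})$. This proves \eqref{eq:decay}, with $\varphi_1=\int_0^\infty(\cL_2u_0)(0,t)\,dt$.

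Let $b_0=\max_\xi|\nabla f(0;\xi)|$, and enlarge $R$ so that $R>b_0/\gamma$. For $x\in\BB_R$,
\[
|x-\eta\nabla f(x;\xi)|^2\le(1-\gamma\eta)|x|^2+\eta b_0^2/\gamma+C\eta^2\le R^2
\]
when $\eta$ is small. Hence the operator $Sv(x)=\E\,v(x-\eta\nabla f(x;\xi))$ does not increase the supremum norm on $\BB_R$. We have
\[
\cL_2+\tfrac12\cL_1^2=\tfrac12\Tr\big((\Sigma+\nabla f\otimes\nabla f)\nabla^2\big).
\]
By Taylor's formula, \eqref{eq:res} and \eqref{eq:decay}, both $Su^1(\cdot,t)$ and $u^1(\cdot,t+\eta)$ therefore equal
\[
\big(1+\eta\cL_1+\eta^2(\cL_2+\tfrac12\cL_1^2)\big)u^1(\cdot,t)+O(\eta^3e^{-\gamma t/2})
\]
on $\BB_R$. Summing these one-step errors gives $\sup_{\BB_R}|S^n\varphi-u^1(\cdot,n\eta)|\le C\eta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Let $c_\eta=\varphi(0)+\eta\varphi_1$. Choose $\Upsilon\in C_c^\infty(\R^d)$ equal to $1$ near $\BB_{R'}$, and set $v=\Upsilon\cdot(u^1-c_\eta)$. By \eqref{eq:res} and \eqref{eq:decay},
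\[
|(\cL-\partial_t)v(y,t)|\le Ce^{-\gamma t/2}\big(\eta^2+\mathbf 1_{|y|>R'}\big).
\]
Let $T=n\eta$. Apply It\^o's formula to $v(X(t),T-t)$ up to time $\min(T,T_j)$, and let $j\to\infty$. Since $v$ has compact spatial support, we obtain
\[
\big|\E_x[v(X(T),0);\,T<\zeta]-v(x,T)\big|\le C\int_0^Te^{-\gamma(T-t)/2}\big(\eta^2+e_{R'}(x,t)\big)\,dt .
\]
On $\BB_{R'}$ we have $v(\cdot,0)=\varphi-c_\eta$. So the expectation differs from $u(x,T)-c_\eta$ by at most $Ce_{R'}(x,T)$. Finally $v(x,T)=u^1(x,T)-c_\eta$, and Lemma~\ref{lem:series} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exit}]
Choose $\delta>0$ with $2\delta\|\Sigma\|\le\gamma$ on $\BB_{R+1}$, and let $\Gamma=e^{\delta|x|^2/\eta}$. On that ball,
\[
\cL\Gamma\le\frac\delta\eta\big(-\gamma|x|^2+C\eta\big)\Gamma\le C',
\]
because the bracket is positive only where $|x|^2\le C\eta/\gamma$. Dynkin's formula gives
\[
e^{\delta(R+1)^2/\eta}\,\PP_x(T_{R+1}\le t)\le e^{\delta R^2/\eta}+C't .\qedhere
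\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Choose $L\ge1$ larger than the maximum of $\Lambda$ on $\BB_R$ and on the exceptional ball. Let $\Psi\in C^2(\R)$ be convex, equal to $\max(t,0)^4$ for $t\le1$, and affine for $t\ge2$. Put $\Gamma=\Psi(\Lambda-L)$, which vanishes where $\Lambda\le L$.

Convexity gives $\Psi(t)\le t\Psi'(t)$, and $\Psi''(\Lambda-L)$ has compact support. So where $\Lambda>L$,
\[
\cL\Gamma\le-c\Gamma+\big(-c\Psi'+C\eta\Psi''\big)(\Lambda-L).
\]
For $0\le t\le1$ the bracket equals $-4ct^3+12C\eta t^2\le C'\eta^3$. For $t\ge1$ it is negative when $\eta$ is small. Hence $\cL\Gamma\le-c\Gamma+C'\eta^3$ on $\R^d$. It follows that $\zeta=\infty$ and $\E_x\Gamma(X(t))\le C'\eta^3/c$ for all $x\in\BB_R$ and $t\geq0$. Choose $R'$ with $\Gamma\ge1$ outside $\BB_{R'}$, and apply Lemma~\ref{lem:red}.
\end{proof}

\section{Proofs of the Estimates for the Counterexample}\label{app:con}

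\begin{proof}[Proof of Lemma~\ref{lem:cell}]
\emph{Step 1: a loop with positive mean force.} Let $M(\theta)$ be a periodic positive definite matrix, and let $\tau(\theta)>0$ be periodic. Define the symmetric matrix $Q(\theta)$ and the scalar $F(\theta)$ by
\begin{equation}\label{eq:Q}
MQ+QM=-\tfrac12M',\qquad F=\tau^2\Tr(D_0Q).
\end{equation}
For each small $\delta>0$ we construct smooth $M=I+O(\delta)$ and $\tau=1+O(\delta)$ with $\int_0^{2\pi}F>0$.

Outside case (iii), take $M=e^{\delta\cos\theta}I$ and $\tau^2=1+\delta\sin\theta$. Then $Q=\frac\delta4\sin\theta\,I$, and $\int_0^{2\pi}F=\frac{\pi\delta^2}4\Tr D_0>0$.

In case (iii), take $\tau=1$. Let $M$ be the identity except for its upper left $2\times2$ block. Then $Q$ vanishes outside this block. Write the two blocks as
\[
\begin{pmatrix}1+M_1&M_2\\M_2&1-M_1\end{pmatrix},\qquad
\begin{pmatrix}Q_0+Q_1&Q_2\\Q_2&Q_0-Q_1\end{pmatrix}.
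\]
Equation \eqref{eq:Q} becomes
\[
Q_0+M_1Q_1+M_2Q_2=0,\qquad Q_i+M_iQ_0=-\tfrac14M_i'\quad(i=1,2).
\]
Hence $Q_0=-\frac18\big(\log(1-M_1^2-M_2^2)\big)'$. Choose
\[
M_1=\delta\sin\theta,\qquad M_2=\big(1-e^{-\delta^2(3+\cos\theta)}-\delta^2\sin^2\theta\big)^{1/2}.
\]
The radicand is at least $1-e^{-2\delta^2}-\delta^2>0$ for small $\delta$, so $M_2$ is smooth. We get
\[
Q_0=-\frac{\delta^2}8\sin\theta,\qquad Q_1=-\frac\delta4\cos\theta+\frac{\delta^3}8\sin^2\theta,\qquad
\int_0^{2\pi}F=\frac{\pi\delta^3}8\big((D_0)_{11}-(D_0)_{22}\big)>0 .
\]

\emph{Step 2: the function $\psi$.} Since $F$ has positive mean, the integral
\[
\tilde q(\theta)=\int_{-\infty}^\theta\exp\Big(-\frac2{\sigma_1}\int_t^\theta F\Big)\,dt
\]
converges. It is positive and periodic, and $\frac12\sigma_1\tilde q'+F\tilde q=\frac12\sigma_1$. Let $q$ be $\tilde q$ divided by its mean, and let $\psi$ be a primitive of $q-1$. Then $\psi$ is periodic, and
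\begin{equation}\label{eq:q}
\tfrac12\sigma_1q'+Fq=c_0
\end{equation}
for a constant $c_0>0$.

\emph{Step 3: localization in $z$.} Let $H=M^{1/2}$. For $K\ge1$ set
\[
p=\tfrac12\beta(z/K)\,z\cdot(H-I)z,\qquad\nu=(\tau-1)\,\beta(z/K)\,z .
\]
By scaling, $\|\nabla_z^2p\|+\|\nabla_z\nu\|+\|\nabla_z^2\nu\|\le C\delta$, with $C$ independent of $K$. Fix $\delta$ so small that \eqref{eq:small} and $\|\nabla_z^2p\|\le\frac14$ hold for all $K\ge1$. All constants in the rest of the proof are independent of $K$.

We have $|\nabla_zp|\le\frac14|z|$ and $\nabla_zV=\frac12\nabla_z^2P\,\nabla_zP$. Therefore
\[
z\cdot\nabla_zV\ge\tfrac12\big(1-\tfrac12-\tfrac1{16}\big)|z|^2\ge\tfrac15|z|^2,\qquad
|\nabla_zV|\le|z|,\qquad|\partial_\theta V|\le C|z|^2,\qquad\|D\|\le C .
\]
It follows that $\cA|z|^{2j}\le-\frac{2j}5|z|^{2j}+Cj^2|z|^{2j-2}$, which implies \eqref{eq:diss}.

\emph{Step 4: the function $\chi$.} Let
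\[
E=-q\,\partial_\theta V+\tfrac12\sigma_1q'+q\,\cA(z\cdot Qz).
\]
For $|z|\le K$ we have $V=\frac14z\cdot Mz$ and $D=\tau^2D_0$. There \eqref{eq:Q} gives $\cA(z\cdot Qz)=\partial_\theta V+F$, and so $E=c_0$ by \eqref{eq:q}. For $|z|\ge K$, the bounds of Step 3 give $E\ge c_0-C|z|^2$. Hence $E\ge c_0-C|z|^4/K^2$ everywhere.

Put $\chi=q\,z\cdot Qz-\kappa|z|^4$ with $\kappa=c_0/(2C_2)$, where $C_2>0$ is the constant in \eqref{eq:diss}. The left side of \eqref{eq:cell} equals
\[
E-\kappa\cA|z|^4\ge\frac{c_0}2+\Big(\frac\kappa5-\frac C{K^2}\Big)|z|^4 .
\]
Choosing $K$ large proves \eqref{eq:cell}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
\emph{Step 1: global bounds for $g$.} Write $g=G\varrho$, with $\varrho=(\ell^2+|y|^2)^{1/2}$. On the support of $G$ we have $r\ge2$, $|y|\le2r$, and
\[
0\le G\le r,\quad|\nabla G|\le C,\quad\|\nabla^2G\|\le C/r,\quad\varrho\le3r,\quad|\ell'|+r|\ell''|\le C,\quad|\nabla\varrho|\le C .
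\]
The function $\varrho$ is the Euclidean norm composed with $(r,y)\mapsto(\ell(r),y)$. So $\nabla^2\varrho$ is a positive semidefinite matrix of norm at most $C/\ell$, plus a matrix of norm at most $|\ell''|$. Since $r/\ell=\lambda$, the product rule gives
\begin{equation}\label{eq:gglob}
|\nabla g|\le Cr,\qquad-CI\le\nabla^2g\le C\lambda I .
\end{equation}

\emph{Step 2: $g$ in the tube.} Here $|y|/\ell=|z|/\mu\le\mu^{-1/2}$, so $|y|<r$ and $g=r\varrho$. Differentiation gives
\begin{align*}
\partial_rg&=\varrho+\frac{r\ell\ell'}\varrho=O(r),&
\partial_r^2g&=\frac{2\ell\ell'+r(\ell'^2+\ell\ell'')}\varrho-\frac{r\ell^2\ell'^2}{\varrho^3}=O(1),\\
\nabla_yg&=\frac{ry}\varrho=sz\big(1+O(\mu^{-1})\big),&
\nabla_y^2g&=\frac r\varrho\Big(I-\frac{yy^T}{\varrho^2}\Big)=\lambda\big(I+O(\mu^{-1})\big),\\
\partial_r\nabla_yg&=\frac y\varrho-\frac{r\ell\ell'y}{\varrho^3}=O(\mu^{-1/2}).&&
\end{align*}

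\emph{Step 3: the term $h$.} Take $r_0\geq3$ so large that the support of $h$ lies in the tube. On this support $z$ is bounded. The $i$-th derivative of $\alpha(r/r_0)$ is $O(r^{-i})$. The chain rule \eqref{eq:chain} and the identities \eqref{eq:scales} give, with constants independent of $r_0$,
\begin{equation}\label{eq:h}
|\partial_rh|\le Cswk,\quad|\partial_r^2h|\le\frac Cm,\quad|\nabla_yh|\le Cs,\quad|\partial_r\nabla_yh|\le Csk\le C\sqrt\lambda,\quad\|\nabla_y^2h\|\le\frac\lambda4 .
\end{equation}
The last bound uses \eqref{eq:small}. For $r\ge2r_0$, the mean $\bar h=\E_\xi h=swp$ satisfies
\begin{equation}\label{eq:hbar}
\nabla_y\bar h=s\nabla_zp,\qquad\nabla_y^2\bar h=\lambda\nabla_z^2p,\qquad
\partial_r\nabla_y\bar h=sk\Big(\partial_\theta\nabla_zp+O\big((kr)^{-1}\big)\Big).
\end{equation}

\emph{Step 4: convexity and growth.} For large $r_0$, Steps 2 and 3 show that on the support of $h$, for every $v=(v_1,v_\perp)$,
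\[
v\cdot\nabla^2(g+h)v\ge\frac\lambda2|v_\perp|^2-C\sqrt\lambda\,|v_1||v_\perp|-Cv_1^2\ge-C'v_1^2 .
\]
Off that support we use \eqref{eq:gglob}. The Hessian of $\jb x^a\xi\cdot x$ is bounded, since $a<1$. So for large $A$ every loss is $1$-strongly convex. The bounds on the gradients and Hessians in Theorem~\ref{thm:neg}(i) follow from \eqref{eq:gglob}, \eqref{eq:h} and $\lambda\le r^{2-2a}\omega(r)$.

\emph{Step 5: the covariance.} The losses are affine in $\xi$, and $\nabla f(x;\xi)-\nabla f(x)=N(x)\xi$, where
\[
N=\jb x^a\Big(I+a\frac{xx^T}{\jb x^2}\Big)+N_1,\qquad N_1\xi=\nabla\big[\alpha(r/r_0)\,sw\,\xi_\perp\cdot\nu\big].
\]
By \eqref{eq:small}, $\|N_1\|\le s(\frac14+Ckw)\le\frac12\jb x^a$ when $r_0$ is large. So the singular values of $N$ lie between $\frac12\jb x^a$ and $\frac52\jb x^a$. This gives the bounds on $\Sigma=N\Sigma_0N^T$. In the tube $|y|/r=o(1)$, and hence $N=s(\diag(1+a,J)+o(1))$. This gives the formula for $\Sigma$ in \eqref{eq:coef}.

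\emph{Step 6: the drift.} We have $f=\frac A2|x|^2+g+\bar h$ and $Ay=sAz/\lambda$. By Step 2, \eqref{eq:h} and \eqref{eq:hbar}, in the tube,
\begin{gather*}
\partial_rf=O(r),\qquad\partial_r^2f=O(1),\qquad\nabla_yf=s\big(\nabla_zP+o(\jb z)\big),\\
\nabla_y^2f=\lambda\big(\nabla_z^2P+o(1)\big),\qquad\partial_r\nabla_yf=sk\big(\partial_\theta\nabla_zP+o(1)\big).
\end{gather*}
Insert these in $\nabla f_\eta=\nabla f+\frac\eta2\nabla^2f\,\nabla f$. Since $\partial_\theta\nabla_zP$ and $\nabla_z^2P$ are bounded,
\begin{align*}
\partial_rf_\eta&=O(r)+\frac\eta2s^2k\big(\partial_\theta\nabla_zP\cdot\nabla_zP+o(\jb z)\big),\\
\nabla_yf_\eta&=O(s\jb z)+O(skr)+\frac\eta2\lambda s\big(\nabla_z^2P\,\nabla_zP+o(\jb z)\big).
\end{align*}
By \eqref{eq:scales}, $r=s^2k/m$ and $kr=\lambda/m^2$. As $m$ and $\lambda$ tend to infinity, the $O$-terms are absorbed into the $o$-terms. This proves \eqref{eq:coef}.
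\end{proof}

\section{Computations for the Regression Example}\label{app:reg}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $\rho=|x|^2$. For $z$ uniform on $\mathcal D$ and $j\le4$, we have $\E(z\cdot x)^{2j}=m_{2j}\rho^j$, where
\[
m_2=\frac1d,\qquad m_4=\frac3{d(d+2)},\qquad m_6=\frac{5m_4}{d+4},\qquad m_8=\frac{7m_6}{d+6}.
\]
In these terms
\begin{equation}\label{eq:Bstar}
B_*=\frac{m_6-2m_8+m_4^2}{3m_4^2}.
\end{equation}
With $t=z\cdot x$, the gradient of \eqref{eq:l4} is $\big(t^3+3t-y(3t^2+1)\big)z+\gamma x$. Sampling without replacement divides its covariance by $\Beff$. Hence $\nabla f=(m_4\rho+3/d+\gamma)x$, and
\begin{align*}
\Beff\Tr\Sigma&=(m_6-m_4^2)\rho^3+O(1+\rho^2),\\
\Beff\,x\cdot\Sigma x&=\operatorname{Var}(t^4+3t^2)+\E\,t^2(3t^2+1)^2=(m_8-m_4^2)\rho^4+O(1+\rho^3).
\end{align*}
The last quantity is at least $\rho/d$, and $m_8>m_4^2$. Therefore
\begin{equation}\label{eq:radial}
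x\cdot\Sigma x\ge c\rho(1+\rho)^3,\qquad\gamma\rho\le x\cdot\nabla f\le C\rho(1+\rho).
\end{equation}
Also $\cL_2\rho=-3m_4^2\rho^3+\Tr\Sigma+O(1+\rho^2)$. For $\kappa\in\R$ define
\[
\Theta_\kappa(x)=\cL_2\rho-2(1+\kappa)\frac{x\cdot\Sigma x}{1+\rho}.
\]
This function does not depend on $\eta$, and $\Theta_\kappa(0)=\Tr\Sigma(0)>0$. By \eqref{eq:Bstar},
\begin{equation}\label{eq:lim}
\lim_{|x|\to\infty}\frac{\Theta_\kappa}{\rho^3}=3m_4^2\Big(\frac{B_*}{\Beff}-1\Big)-\frac{2\kappa(m_8-m_4^2)}{\Beff}.
\end{equation}
If $\Psi'(\rho)=(1+\rho)^{-1-\kappa}\exp\big(\frac{L\rho}{\eta(1+\rho)}\big)$ for a constant $L\geq0$, the chain rule gives
\begin{equation}\label{eq:LPsi}
\cL\Psi(\rho)=\Psi'(\rho)\Big[-2x\cdot\nabla f+2L\frac{x\cdot\Sigma x}{(1+\rho)^2}+\eta\Theta_\kappa\Big].
\end{equation}

(i) Choose $\kappa<0$ so close to zero that the limit \eqref{eq:lim} is negative. Take $L=0$ and $\Psi=(1+\rho)^{|\kappa|}/|\kappa|$. Outside a fixed ball, $\cL\Psi\le-2\gamma\rho\Psi'\le-\gamma|\kappa|\Psi$. Lemma~\ref{lem:lyap} applies.

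(ii) Choose $\kappa\in(0,1)$ so that the limit \eqref{eq:lim} is positive, and take $\Psi(0)=0$. By \eqref{eq:radial}, we can choose $L$, independent of $\eta$, so that the first two terms in the bracket of \eqref{eq:LPsi} sum to at least $\rho$.

Near the origin and near infinity, $\Theta_\kappa\ge c(1+\rho)^3$. On the remaining compact annulus, $\Theta_\kappa$ is bounded and $\rho$ is bounded below. So for small $\eta$ the bracket is at least $c\eta(1+\rho)^3$ everywhere. It follows that
\[
\cL\Psi\ge c\eta,\qquad0\le\Psi\le\kappa^{-1}e^{L/\eta}.
\]
Dynkin's formula gives $c\eta\,\E_x\min(t,T_j)\le\kappa^{-1}e^{L/\eta}$ for all $t$ and $j$. Letting both tend to infinity, we get $\E_x\zeta\le e^{C_0/\eta}$ for small $\eta$, with $C_0=L+1$.

For $n\eta\ge e^{2C_0/\eta}$, Markov's inequality now gives $|u(x,n\eta)|\le\|\varphi\|_\infty e^{-C_0/\eta}$. For the same $n$, Lemma~\ref{lem:series} gives $\E_x\varphi(X_n)=1+O(\eta)$.
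\end{proof}

\begin{thebibliography}{99}

\bibitem{LTE17} Q. Li, C. Tai and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. \emph{Proceedings of ICML}, 2017.

\bibitem{LTE19} Q. Li, C. Tai and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{FLL18} Y. Feng, L. Li and J.-G. Liu. Semigroups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations. \emph{Commun. Math. Sci.} 16, 2018.

\bibitem{FGLLL} Y. Feng, T. Gao, L. Li, J.-G. Liu and Y. Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635, 2019.

\bibitem{LW} L. Li and Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922, 2022.

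\bibitem{BDE} C.-E. Br\'ehier, M. Dambrine and N. En-Nebbazi. Error analysis for stochastic gradient optimization schemes using modified equations. arXiv:2411.05538, 2024.

\bibitem{SZ} D. Shirokoff and P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243, 2024.

\bibitem{SP} A. Schertzer and L. Pillaud-Vivien. Stochastic differential equations models for least-squares stochastic gradient descent. arXiv:2407.02322, 2024.

\bibitem{But} M. B\"uttiker. Transport as a consequence of state-dependent diffusion. \emph{Z. Phys. B} 68:161--167, 1987.

\bibitem{Lan} R. Landauer. Motion out of noisy states. \emph{J. Stat. Phys.} 53:233--248, 1988.

\bibitem{FR} R. Filliger and P. Reimann. Brownian gyrator: a minimal heat engine on the nanoscale. \emph{Phys. Rev. Lett.} 99:230602, 2007.

\bibitem{MTFCG} O. Movilla Miangolarra, A. Taghvaei, R. Fu, Y. Chen and T. T. Georgiou. Energy harvesting from anisotropic fluctuations. \emph{Phys. Rev. E} 104:044101, 2021.

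\bibitem{Sch} M. Scheutzow. Stabilization and destabilization by noise in the plane. \emph{Stochastic Anal. Appl.} 11:97--113, 1993.

\bibitem{Kus} H. J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem{Gri} A. Grigor'yan. \emph{Heat Kernel and Analysis on Manifolds}. AMS and International Press, 2009.

\bibitem{Bha} R. N. Bhattacharya. Criteria for recurrence and existence of invariant measures for multidimensional diffusions. \emph{Ann. Probab.} 6:541--553, 1978.

\bibitem{Pin} R. G. Pinsky. \emph{Positive Harmonic Functions and Diffusion}. Cambridge University Press, 1995.

\bibitem{SeZ} P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. \emph{Adv. Math.} 52:213--240, 1984.

\end{thebibliography}

\end{document}
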